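# Sustained Target Control of Nonlinear Directed Networks near an Equilibrium based on Sealed Path Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In applications of target control, the dynamics are nonlinear, and the target nodes should reach their desired values and then remain there. We characterize the control sources that achieve this on an arbitrary directed network, for smooth dynamics near an equilibrium with a generic linear part. The inputs are additive, piecewise smooth and of size proportional to the initial deviation, and they must hold the targets over a prescribed finite interval. The answer is a path cover with two closure rules, which we call a *sealed cover*. If the sources feed such a cover, control is possible for every smooth nonlinearity. Otherwise it is impossible for almost every polynomial nonlinearity of sufficiently high degree. Three maximum flows decide which case occurs. For almost every such nonlinearity, the minimum number of sources is $\kappa$ or $\kappa+1$, where $\kappa$ is the least number of paths in a sealed cover. Computing $\kappa$ is APX-hard, and a flow relaxation approximates it within a factor of 36. For generic linear dynamics the minimum is given by a minimum-cost flow. It can equal one when the nonlinear network needs one source per target.

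## I. Introduction

Lin's theorem [1] reads the controllability of a linear system from its graph, and maximum matching gives the fewest control sources for an entire network [2]. Target control asks the same question for a subset $S$ of the nodes [3], [4]. Li et al. [5] covered $S$ by disjoint paths and circles and minimized the number of paths by a maximum flow algorithm, MFTP. They left nonlinear dynamics as the next problem.

Reaching a value at one instant is a weak requirement, and path covers do not characterize it. Take the edges $1\to2$, $1\to3$, $3\to4$ and $S=\{2,4\}$. Two paths are needed, but one source at node 1 steers both targets [4], [6]. At the other extreme, following arbitrary trajectories requires one source per target [6]. We study the task between these two: bring the targets to their equilibrium values and keep them there. We call it *sustained target control*.

For a given linear system this is the classical problem of zeroing the output [7]. Its nonlinear version is studied through zero dynamics, under regularity assumptions on the given equations [8]. Existing graph criteria concern other properties: nonlinear accessibility [9], attractor selection by overriding nodes of a dissipative network [10], and linear disturbance decoupling [11]. We know of no earlier graph characterization of sustained target control, or of the number of sources it needs.

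We prove four results for the local problem defined in Section II.

1. For generic weights, a graph condition is sufficient for every smooth nonlinearity, and necessary for almost every polynomial nonlinearity of high degree (Theorem 1).
2. For generic weights and almost every such nonlinearity, the minimum number of sources is $\kappa$ or $\kappa+1$. The lower bound holds even if the input matrix is tuned to the dynamics (Theorem 2).
3. Computing $\kappa$ is APX-hard, but a constant-factor approximation can be found in polynomial time (Theorem 3).
4. The generic linear problem is a minimum-cost flow problem. The MFTP number is the exact minimum when the dynamics may be chosen, with zero weights allowed (Theorem 4).

The main step shows that holding the targets forces a set of nodes, determined by the graph alone, to stand still. Its proof counts conditions on high derivatives, an idea from generic observability theory [12]. We also use Pryce's method for differential-algebraic equations [13] and standard tools for structured matrices [14].

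## II. Sustained Target Control of Directed Networks

### A. Sustained target controllability

Let $D(V,E)$ be a digraph with $N$ nodes and a nonempty target set $S\subseteq V$. Add a set $W$ of $M$ sources, each of which may be connected to several nodes. Call the resulting digraph $G(A,B)$. The in-neighbors of node $i$ form the set $T(i)$. A node is *accessible* if it is a source or is reached by a path from one. We consider

$$\dot x=f(x)+Bu,\qquad f(x)=Ax+r(x).\tag{1}$$

Write $z=(x,u)$ and $L=[A\ B]$. The entry $L_{ij}$ is the weight of the edge $j\to i$, and is zero if there is no such edge. A statement holds for *generic weights* if it holds outside a proper algebraic set of weights.

The term $r$ is *admissible* if it is $C^\infty$, vanishes at $0$ together with its derivative, and $r_i$ depends only on the $x_j$ with $j\in T(i)\cap V$. In particular, $f_i$ may depend on $x_i$ only if $i$ has a self-loop. Let $\mathcal N_d$ be the space of admissible polynomials of degree at most $d$, with Lebesgue measure.

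Inputs are piecewise $C^\infty$. An input *holds* $x_0$ on $[t_1,t_2]$ if the solution from $x_0$ exists on $[0,t_2]$ and satisfies $x_S=0$ on $[t_1,t_2]$.

*Definition 1.* System (1) has *sustained target controllability* (STC) if, for all $0<t_1<t_2$, there are $\varepsilon,c>0$ such that every $x_0$ with $|x_0|<\varepsilon$ is held on $[t_1,t_2]$ by an input with $\sup|u|\le c|x_0|$.

### B. Converting the problem into a sealed cover problem

*Definition 2.* Take vertex-disjoint paths, circles, and single state nodes called *idle*. A path may consist of one node. Let $Z\supseteq S$ be a set of nodes lying on the paths and circles.

Let $Q$ be the set of all nodes used. The first node of a path is its *head*, and $H$ is $Q$ without the heads. For $i\in H$, let $p(i)$ be its predecessor on its path or circle, with $p(i)=i$ if $i$ is idle. These data form a *sealed cover* if:

- **(C1)** $T(H)\subseteq Q$;
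- **(C2)** $T(i)\subseteq Z$ whenever $i\in H$ is idle or has $p(i)\in Z$.

A sealed cover in $G(A,B)$, whose paths may start at sources, is *fed* if also:

- **(C3)** the heads that are state nodes are reached from sources by disjoint paths meeting $Q$ only in their last nodes;
- **(C4)** every circle of the graph lying inside $H$ is accessible.

Denote by $\kappa$ the least number of paths in a sealed cover in $D$.

During holding, the nodes of $Q$ will be constant and those of $Z$ will be zero. By (C1), the rest of the network acts on $Q$ only at the heads, where sources can cancel it. By (C2), a node of $H$ that receives a nonzero constant has a predecessor whose value can be set to balance it. An idle node receives only zeros and keeps whatever value it has reached.

## III. Model Transformation to Network Flow Problems

### A. Preliminary knowledge and definitions

Vectors indexed by a subset are extended by zeros when needed. The two sides of a bipartite graph are called rows and columns.

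**Lemma 1.** For generic weights the following hold.

a) Suppose a matrix contains each weight at most once, up to sign, and each row has at most one additional term, equal to $1$ or to a variable $s$. Then the terms of its minors do not cancel. Its rank is the maximum matching size of its pattern.

b) If a submatrix of $B$ without zero rows annihilates a vector without zero entries, its rows are independent.

c) If $y\ne0$, $\lambda\ne0$, $y^TA=\lambda y^T$ and $y^TB=0$ over $\mathbb C$, then the support of $y$ contains a circle and no accessible node.

We apply a) to only finitely many matrices.

*Proof.* a) The weights in a term determine the choices made in their rows. Every other row must use its one additional term. So different terms have different monomials.

b) By a) and Hall's theorem, a minimal dependent set of $n$ rows has rank $n-1$ and occupies exactly $n-1$ columns. Here $n\ge2$. The vector would vanish on these columns.

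c) Let $X$ be the support. The equations $\lambda y_j=\sum_iy_iA_{ij}$ give $X\subseteq T(X)$, so $X$ contains a circle. If $X$ contains an accessible node, then $|T(X)|>|X|$. For fixed $(\lambda,y)$, the columns in $T(X)$ impose $|T(X)|$ independent affine conditions on the weights. Up to scaling of $y$, the pair $(\lambda,y)$ has only $|X|$ parameters. Hence these weights lie in a proper algebraic set. $\Box$

**Lemma 2** (Dulmage–Mendelsohn; see [14], [15]). In a bipartite graph, let $R^\circ$ be the rows missed by some maximum matching, and let $K^\circ$ be their neighbors.

a) Every nonempty $X\subseteq K^\circ$ has more than $|X|$ neighbors in $R^\circ$.

b) The rows outside $R^\circ$ can be matched into the columns outside $K^\circ$.

Both sets are found in linear time from a maximum matching. $\Box$

**Lemma 3.** a) Let $x(t)$ be a smooth curve with $x_j(\tau)\dot x_j(\tau)\ne0$ for some $j\in T(i)\cap V$. If $d\ge k+2$, the derivatives of $r_i(x(t))$ of orders $0,\dots,k$ at $\tau$ can be assigned arbitrarily by the choice of $r_i$.

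b) Let $\Omega\subseteq\mathbb R^n$ be open and let $\Psi:\Omega\times\mathcal N_d\to\mathbb R^m$ be a smooth submersion. For almost every $r$, the zero set of $\Psi(\cdot,r)$ is empty or a manifold of dimension $n-m$. It is empty if $m>n$.

*Proof.* For a), use $r_i=x_j^2q(x_j)$ with $\deg q\le k$, and take $x_j$ as a local coordinate on the time axis. Part b) is Sard's theorem applied to the projection $\Psi^{-1}(0)\to\mathcal N_d$. $\Box$

Finitely many smooth functions on an open interval have a *regular time* $\tau$, in the following sense. Choose a time at which the set $X$ of functions with nonzero derivative is largest. The other functions are then constant nearby. After a small shift of the time, the functions in $X$ also have nonzero values.

### B. From sealed covers to matchings

A *frame* consists of sets satisfying

$$S\subseteq Z\subseteq Q,\qquad J\subseteq H\subseteq Q\cap V,\qquad T(H)\subseteq Q,\qquad T(J)\subseteq Z.$$

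Put $Y=Q\setminus Z$. The bipartite graph $\Gamma$ of the frame has rows $H$ and columns $Q$:

- a row $i\in J$ is adjacent to $T(i)$, and also to $i$ if $i\in Y$;
- a row $i\in H\setminus J$ is adjacent to $T(i)\cap Y$.

**Lemma 4.** a) A matching of size $\nu$ in $\Gamma$ gives a sealed cover with $|Q|-\nu$ paths. Conversely, a sealed cover with $J=\{i\in H:T(i)\subseteq Z\}$ gives a frame in which $p$ matches all rows.

b) For generic weights, all rows of $\Gamma$ can be matched if and only if

$$y^TL=0,\qquad y_Y^T=(\eta^TL)_Y,\qquad y\in\mathbb R^J,\quad \eta\in\mathbb R^{H\setminus J}\tag{2}$$

has only the zero solution.

*Proof.* a) Let $p(i)$ be the column matched to row $i$. This injective map splits $Q$ into $|Q|-\nu$ paths and some circles. Declare its fixed points in $J\cap Y$ idle. Condition (C1) is immediate. Condition (C2) holds because only rows in $J$ are idle or matched into $Z$. The converse is a restatement of (C1) and (C2).

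b) Form a matrix with the pattern of $\Gamma$. For $i\in J$, take $L_{i,Q}$ and add a $1$ in column $i$ if $i\in Y$. For $i\in H\setminus J$, take $L_{i,Y}$. Its left null vectors $(y,-\eta)$ are given by (2). Apply Lemma 1a. $\Box$

### C. Maximum-flow based sealed cover test

**Step 1.** Take rows $V$ and columns $(V\cup W)\setminus S$. Join row $i$ to $(T(i)\cup\{i\})\setminus S$. Apply Lemma 2 and set $H=R^\circ$, $Q=S\cup K^\circ$.

**Step 2.** Take rows $H$ and columns $Q\setminus S$. Join row $i$ to $T(i)\setminus S$. Apply Lemma 2 and set $J=R^\circ$, $Z=S\cup K^\circ$.

**Step 3.** These sets form a frame. Accept if all rows of $\Gamma$ can be matched and every circle inside $H$ is accessible.

Each step needs one bipartite matching, that is, one unit-capacity maximum flow. If $G(A,B)$ has $n$ nodes and $m$ edges, the total time is $O(n^{1/2}(n+m))$ [16].

### D. Equivalence of sustained control and the sealed cover problem

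**Lemma 5.** Fix generic weights and $d\ge2(N+M)+3$. Let $Q,Z$ be the sets found by the test. For almost every $r\in\mathcal N_d$, every smooth solution with $x_S=0$ on an open interval has $z_Q$ constant and $z_Z=0$ there.

*Proof.* Put $\Phi_i=\dot x_i-L_iz-r_i(x)$. For $i\in H$, this expression involves only $z_Q$.

Suppose $z_Q$ is not constant. Take a regular time $\tau$ for its coordinates, with nonempty moving set $X\subseteq Q\setminus S$. Let $I$ be the rows of $H$ adjacent to $X$ in Step 1. Lemma 2a gives $|I|\ge|X|+1$.

Set $k=2(N+M)+1$ and consider

$$\Phi_i^{(l)}(\tau)=0,\qquad i\in I,\quad 1\le l\le k.\tag{3}$$

The unknowns are $z_Q(\tau)$ and the derivatives of $z_X$ of orders $1,\dots,k+1$. They range over the open set where $z_j\dot z_j\ne0$ for $j\in X$. Their number is

$$|Q|+(k+1)|X|<k|I|.$$

The rows of $I$ are of three kinds.

1. Row $i$ has a state in-neighbor in $X$. By Lemma 3a, its $k$ expressions can be varied freely through $r_i$.
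2. Row $i$ has no such in-neighbor, and $i\in X$. Its expressions are $x_i^{(l+1)}-B_{i,X\cap W}u_{X\cap W}^{(l)}$.
3. For each remaining row, the expressions are $-B_{i,X\cap W}u_{X\cap W}^{(l)}$.

The rows of $B$ in the third kind are nonzero and annihilate $\dot u_{X\cap W}(\tau)$. They are independent by Lemma 1b. So the expressions of the last two kinds are independent linear forms in the unknowns, and they do not involve $r$. The left sides of (3) therefore define a submersion. By Lemma 3b, (3) has no solution for almost every $r$. There are finitely many choices of $X$, so $z_Q$ is constant.

Now suppose $X=\{j\in Z:z_j\ne0\}$ is nonempty. In Step 2 it has more than $|X|$ neighbors in $J$. Each gives an equation $L_iz+r_i(x)=0$ in the unknowns $z_X$ alone.

If $i$ has a state in-neighbor $j\in X$, its equation can be varied through the coefficient of $x_j^2$ in $r_i$. The other equations are linear in $u_{X\cap W}$ and independent by Lemma 1b. Lemma 3b again excludes a solution for almost every $r$. $\Box$

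**Theorem 1.** The test accepts if and only if $G(A,B)$ has a fed sealed cover. For generic weights:

a) If it accepts, (1) has STC for every admissible $r$.

b) If it rejects and $d\ge2(N+M)+4$ is even, STC fails for almost every $r\in\mathcal N_d$. Moreover, for a set of $r$ of positive measure, there are initial states arbitrarily close to $0$ that no input, of any size, holds on any interval.

*Proof.* We prove three statements. Statements 2 and 3 together show that a fed sealed cover forces acceptance.

**1. Acceptance gives a fed sealed cover.**

Lemma 4a gives a sealed cover with heads $Q\setminus H$, and Step 3 checks (C4). By Lemma 2b, Step 1 has a matching $\mu$ from $V\setminus H$ into the columns outside $Q$.

Start at a state node $i\in Q\setminus H$ and follow $i,\mu(i),\mu^2(i),\dots$. The map $\mu$ is injective and $i$ is not in its image. So no node repeats, each step follows an edge backwards, and the sequence ends at a source. Different starting nodes give disjoint sequences. This proves (C3).

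This last argument uses only Step 1. Hence $Q\setminus H$ is accessible even when the test rejects.

**2. A fed sealed cover gives STC for every admissible $r$.**

Use the frame of Lemma 4a. We construct a manifold of trajectories with $x_S=0$ and then show that it can be reached.

*Rest states of $Q$.* Let $\mathcal E$ consist of the small vectors $z_Q$ with

$$z_Z=0,\qquad L_iz+r_i(x)=0\quad(i\in H\setminus J).$$

The same equation holds automatically for $i\in J$. The map $p$ matches $H\setminus J$ into $Y$, so $L_{H\setminus J,Y}$ has full row rank. Thus $\mathcal E$ is a manifold. Its tangent space at $0$ is

$$\mathcal E_0=\{z_Q:z_Z=0,\ L_{H\setminus J,Y}z_Y=0\}.$$

*Motion outside $Q$.* Let $U$ consist of $V\setminus Q$ and the sources used in (C3). Fix $z_Q=e\in\mathcal E$ and set the sources outside $Q\cup U$ to zero. It remains to solve

$$\Phi_i=0\qquad(i\in V\setminus H)\tag{4}$$

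for $w=z_U$. This system is square and has a perfect matching: match each state node on a path of (C3) to its predecessor, and each other node of $V\setminus Q$ to itself.

We follow [13]. Give order $1$ to the pairs $(i,i)$ with $i\in V\setminus Q$. Give order $0$ to the other pairs $(i,j)$ with $j\in T(i)\cap U$. Duality for the assignment problem gives integers $\alpha_i,\beta_j$ such that $\beta_j-\alpha_i$ is at least the order of each pair, with equality on a perfect matching. Add a constant so that all of them are positive.

For $-\alpha_i\le l\le0$, the expression $\Phi_i^{(\alpha_i+l)}$ involves $w_j$ only up to order $\beta_j+l$. Its partial derivative at the origin with respect to $w_j^{(\beta_j+l)}$ is a number $\Lambda_{ij}$ independent of $l$. This number is $1$ or $-L_{ij}$ on the pairs with equality, and zero elsewhere. By Lemma 1a, $\Lambda$ is nonsingular.

Consider the equations $\Phi_i^{(k)}=0$, $0\le k\le\alpha_i$, in the variables $\zeta=(w_j^{(k)})_{0\le k\le\beta_j}$. Ordered by $l$, their Jacobian at $0$ is block triangular. Each diagonal block consists of rows of $\Lambda$, with only zero columns omitted. So the Jacobian has full row rank.

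The solutions $(e,\zeta)$ therefore form a manifold $\mathcal M$ near $0$. Its tangent space $\mathcal M_0$ is defined by the linearized equations and projects onto $\mathcal E_0$.

The top equations $\Phi_i^{(\alpha_i)}=0$ can be solved for the $w_j^{(\beta_j)}$. This gives a smooth ordinary differential equation with parameter $e$, which has the zero solution when $e=0$. Start it at time $t_1$ from a small point of $\mathcal M$. Its solution exists up to $t_2$ and has size $O(|(e,\zeta)|)$. It satisfies (4), because $\Phi_i^{(\alpha_i)}\equiv0$ and the lower derivatives of $\Phi_i$ vanish at $t_1$. We have obtained a solution of (1) with $x_S=0$.

*Transversality.* Let $\mathcal V$ be the projection of $\mathcal M_0$ onto the state space. It consists of the states of the solutions just described when $r=0$. Let $\mathcal R$ be the reachable subspace of $(A,B)$. We claim

$$\mathcal V+\mathcal R=\mathbb R^N.\tag{5}$$

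The time derivative of one of these linear solutions is another, with $e=0$. Hence $A\mathcal V\subseteq\mathcal V+\operatorname{im}B$, and $\mathcal V+\mathcal R$ is $A$-invariant. If (5) fails, there is a complex $y\ne0$ with

$$y^TA=\lambda y^T,\qquad y^TB=0,\qquad y^T\mathcal V=0.$$

For $r=0$ and $e=0$, write (4) as $\Xi\dot w=L_{V\setminus H,U}w$. The pencil $\Pi(s)=s\Xi-L_{V\setminus H,U}$ is regular by Lemma 1a. Its real Weierstrass form is

$$P_1\Pi(s)P_2=\operatorname{diag}(sI-F_1,\ sF_2-I),$$

with $P_1,P_2$ invertible and $F_2$ nilpotent.

The rows in $H$ do not involve $w$, so $y_{V\setminus H}^T\Pi(\lambda)=0$. Write $y_{V\setminus H}^T=(a,b)P_1$. Then $b=0$, since $\lambda F_2-I$ is invertible. For every $\xi$, there is a solution with $e=0$ and $w(t_1)=P_2(\xi,0)$. It satisfies $0=y^Tx(t_1)=a\xi$. Thus $a=0$, and $y$ is supported in $H$.

If $\lambda\ne0$, Lemma 1c contradicts (C4). If $\lambda=0$, take $y$ real. The columns $Y$ of $y^TL=0$ give $y_{H\setminus J}=0$. Since $y$ annihilates $\mathcal E_0$, the vector $y_Y^T$ is a combination of the rows of $L_{H\setminus J,Y}$. This is a nonzero solution of (2), contrary to Lemma 4. So (5) holds.

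*Reaching the manifold.* Choose finitely many smooth inputs on $[0,t_1]$ whose linear responses span $\mathcal R$. Let $v$ be the coefficients of a linear combination of them. We require $x(t_1;x_0,v)$ to equal the state of a point $m\in\mathcal M$. By (5), this equation has a surjective derivative in $(v,m)$ at the origin. The implicit function theorem solves it with $|v|+|m|=O(|x_0|)$. Concatenating the two inputs proves STC.

**3. Rejection gives b).**

Take $r$ satisfying Lemma 5, and suppose an input holds $x_0$. Choose a time $\tau$ inside the holding interval near which the input is smooth.

First suppose a circle inside $H$ is inaccessible. Let $V_0$ be the set of nodes having a path to it. These nodes are inaccessible. Since $T(H)\subseteq Q$ and $Q\setminus H$ is accessible, we have $V_0\subseteq H$.

The subsystem on $V_0$ is autonomous. By Lemma 5 it is at an equilibrium at time $\tau$, and by uniqueness it started there. Its linear part is nonzero, so there are non-equilibrium initial states arbitrarily close to $0$. No input holds them.

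Otherwise (2) has a nonzero solution. The matrix $L_{H\setminus J,Y}$ has full row rank by Lemma 2b, so $y\ne0$. Along every trajectory,

$$\frac{d}{dt}\,y^Tx=y^Tr(x).$$

At time $\tau$, Lemma 5 gives $z_Z=0$ and $\dot x_H=0$. Together with (2), this yields $y^Tx(\tau)=\eta^TLz(\tau)=-\eta^Tr(x(\tau))$. Therefore

$$y^Tx_0=-\int_0^\tau y^Tr(x(t))\,dt-\eta^Tr(x(\tau)).\tag{6}$$

If $\sup|u|\le c|x_0|$, Gronwall's inequality makes the right side $O(|x_0|^2)$. This is impossible for $x_0=\epsilon y$ with small $\epsilon>0$. So STC fails.

For the last assertion, put $\omega_i=\sum_{j\in T(i)\cap V}x_j^2$. The supports of $y$ and $\eta$ are disjoint. We can thus choose the signs in $r_i=\pm(\omega_i+\omega_i^{d/2})$ so that $y_ir_i\ge0$ and $\eta_ir_i\ge0$ everywhere.

Every monomial allowed in $r_i$ is bounded in absolute value by $\omega_i+\omega_i^{d/2}$. So these inequalities persist on an open subset of $\mathcal N_d$. For almost every $r$ in that subset, (6) forces $y^Tx_0\le0$, whatever the input. $\Box$

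## IV. Allocating the Minimum Number of Control Sources

### A. Nonlinear networks

Let $M^*$ be the least number of columns of a real matrix $B$ for which (1) has STC. The matrix may depend on both $A$ and $r$. It need not be generic, so the lower bound requires a further argument.

**Theorem 2.** a) For generic $A$, there is a matrix $B$ with $\kappa+1$ columns that gives STC for every admissible $r$. If $D$ is acyclic or strongly connected, $\max\{\kappa,1\}$ columns suffice.

b) Let $d\ge(N+2)^2$. For every $A$ supported on $D$ and almost every $r\in\mathcal N_d$, we have $M^*\ge\kappa$.

*Proof.* a) Take a minimum sealed cover and give each head its own source. Then (C1)–(C3) hold. Condition (C4) also holds if $D$ is acyclic, or if $D$ is strongly connected and $\kappa\ge1$.

In the remaining cases, connect one more source to all nodes. Add it to $Z$ and to the cover as a one-node path. The cover is now fed. Apply Theorem 1a.

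b) Put $k=(N+1)^2$. We first establish two properties of almost every $r$ that do not refer to $B$.

**(P1)** Let $x(t)$ be a smooth curve with a regular time $\tau$ and moving set $X$. Put $I=\{i:(T(i)\cup\{i\})\cap X\ne\emptyset\}$. No constant matrix $R$ with $|X|+1$ independent rows makes $R(\dot x-f(x))_I$ constant near $\tau$.

Take the derivatives of orders $1,\dots,k$, and include $R$ among the unknowns. They define a submersion, as for the first two kinds of rows in Lemma 5. There are $k(|X|+1)$ equations and at most $N+(k+1)|X|+N^2$ unknowns. The equations are more numerous, so Lemma 3b applies.

**(P2)** Let $X\ne\emptyset$, let every $i\in I$ have an in-neighbor in $X$, and let $R$ have $\rho$ independent rows. Then

$$\Sigma=\{\xi\in(\mathbb R\setminus\{0\})^X:Rf_I(\xi)=0\}$$

has dimension at most $|X|-\rho$ in some neighborhood of $0$. It is empty there if $\rho>|X|$.

The set $\Sigma$ is semialgebraic, so it is a finite union of connected analytic manifolds [17]. Those on which some coordinate is constant stay away from $0$. Consider any other one, of dimension $n$.

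The curves in it whose velocity has no zero coordinate give a family of Taylor expansions to order $k$ of dimension $(k+1)n$. These expansions satisfy $Rf_I=0$ to order $k$. By Lemma 3, all such pairs consisting of a matrix and an expansion form a manifold of dimension at most

$$N^2+(k+1)(|X|-\rho).$$

Since $k+1>N^2$, we obtain $n\le|X|-\rho$.

Now suppose $B$ has $M<\kappa$ columns and gives STC. Fix $t_1<t_2$. Let $K=\ker B^T$, and let $K_I$ be its subspace of vectors supported in $I$.

For each small $x_0$, take a regular time $\tau$ for $x$ in a smooth part of the holding interval, with moving set $X$. Define a frame in $D$ by

$$Q=V\setminus X,\qquad Z=\{j\in Q:x_j(\tau)=0\},$$

$$H=\{i\in Q:T(i)\subseteq Q\},\qquad J=\{i\in H:T(i)\subseteq Z\}.$$

Every $y\in K$ annihilates $\dot x-f(x)$, whose coordinates in $H$ are locally constant. By (P1), the projection of $K$ onto the coordinates $V\setminus H$ has dimension at most $|X|$. Thus $\dim K_H\ge|Q|-M$.

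By Lemma 4a, the maximum matching size $\nu$ of $\Gamma$ is at most $|Q|-\kappa$. Hence $\nu<\dim K_H$. König's theorem gives $H_0\subseteq H$, with neighborhood $Q_0$, such that $|H\setminus H_0|+|Q_0|=\nu$. Fix one such choice for each frame. Then $\dim K_{H_0}>|Q_0|$. Put

$$J_0=J\cap H_0,\qquad Y_0=Y\cap Q_0,\qquad \rho=\dim K_{H_0}-\dim K_{J_0},$$

and let $K'=\{y\in K_{J_0}:y^TA=0\}$. Since $T(J_0)\subseteq Z\cap Q_0$,

$$\dim K'\ge\dim K_{J_0}-|Z\cap Q_0|>|Y_0|-\rho.\tag{7}$$

The equations $y^Tf(x(\tau))=0$, $y\in K_{H_0}$, place $x_{Y_0}(\tau)$ in a set of type (P2), with $I=H_0\setminus J_0$. If $Y_0$ is empty, then $\rho=0$ and we take this set to be a point. For sufficiently small $x_0$, it follows that $\rho\le|Y_0|$, and so $K'\ne0$.

Let the rows of $\Theta$ be a basis of $K'$. Since $J_0\subseteq Z\cup Y_0$, the vector $\Theta x(\tau)$ is a linear function of $x_{Y_0}(\tau)$. By (P2) and (7), it lies in a semialgebraic set of dimension less than $\dim K'$. Some nonzero polynomial $\varphi$, depending only on the frame, vanishes on this set.

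On the other hand, $\Theta A=0$ and $\Theta B=0$ give

$$\Theta x(\tau)=\Theta x_0+O(|x_0|^2).$$

Take $x_0=\epsilon v$ and let $\epsilon\to0$ along a sequence with a fixed frame. The lowest nonzero homogeneous part of $\varphi$ must vanish at $\Theta v$. There are finitely many frames and each $\Theta$ is onto. So some $v$ violates all these conditions, a contradiction. $\Box$

In construction a), the holding input is a static feedback that cancels $f_i(x)$ at each head. It keeps the targets at zero for as long as the solution exists.

### B. Computational complexity

**Theorem 3.** Computing $\kappa$ is APX-hard, even for acyclic networks of bounded degree. On every network, a sealed cover with at most $36\kappa$ paths can be found in deterministic polynomial time.

*Proof.* **1. Hardness.** Take a cubic graph with $n$ vertices and minimum vertex cover size $\gamma$. Computing $\gamma$ is APX-hard [18], and $\gamma\ge n/2$.

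For each vertex $v$, create two targets with an edge $a_v\to s_v$. For each edge $e$, create a target $c_e$. For each endpoint $v$ of $e$, add a path through two new non-targets,

$$c_e\to g_{e,v}\to h_{e,v}\to s_v.$$

We claim that $\kappa=5n/2+\gamma$.

All $a_v$ and $c_e$ must be heads. Suppose $e=uv$ and neither $s_u$ nor $s_v$ is a head. By (C1), both nodes $h_{e,\cdot}$ belong to $Q$. If $h_{e,v}$ is not a head, then $g_{e,v}$ lies on a path: either it precedes $h_{e,v}$, or $h_{e,v}$ is idle and $g_{e,v}\in Z$. Only one path can leave $c_e$. So one of the four non-targets of $e$ is a head.

Select each $v$ for which $s_v$ is a head, and one endpoint of each edge having a non-target head. This is a vertex cover, which proves the lower bound.

Conversely, take a vertex cover. Use the one-node paths $a_v$ and $s_v$ for its vertices, and the paths $a_vs_v$ for the others. If $e$ has an endpoint $v$ outside the cover, use $c_eg_{e,v}h_{e,v}$. Otherwise use $c_e$ alone. With $Z=Q$, this cover is sealed, which proves the claim. Since $\kappa\le6\gamma$, the reduction preserves APX-hardness.

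**2. Approximation.** Relax the indicators of a frame to numbers satisfying

$$0\le\bar Z_i\le\bar Q_i\le1,\qquad 0\le\bar J_i\le\bar H_i\le\bar Q_i,\qquad \bar Z_i=1\ \ (i\in S),$$

$$\bar H_i\le\bar Q_j,\qquad \bar J_i\le\bar Z_j\qquad(j\in T(i)).$$

Split each node into four copies. Each copy has an interval $[a,b]$ of length $\ell=b-a$.

| Copy | Side | Interval |
|---|---|---|
| $i^Z$ | column | $[0,\bar Z_i]$ |
| $i^Y$ | column | $[\bar Z_i,\bar Q_i]$ |
| $i^J$ | row | $[0,\bar J_i]$ |
| $i^H$ | row | $[\bar J_i,\bar H_i]$ |

Use the arcs $j^Z\to i^J$ and $j^Y\to i^H$ for $j\in T(i)$, and the arcs $i^Y\to i^J$. Require a nonnegative flow $\phi$ in which each row receives exactly its length and each column sends at most its length. Minimize $\sum_i(\bar Q_i-\bar H_i)$.

This is a linear program. By Lemma 4a, its optimum $\kappa_0$ is at most $\kappa$.

On every arc $c\to q$, we have $a_c\ge a_q$ and $b_c\ge b_q$. Since $\ell(a+b)=b^2-a^2$,

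$$\sum_{c\to q}\phi_{cq}\big[(a_c-a_q)+(b_c-b_q)\big]\le\sum_i(\bar Q_i^2-\bar H_i^2)\le2\kappa_0.\tag{8}$$

Choose $\theta\in[3/4,1]$ and $\theta'\in[1/4,1/2]$ uniformly and independently. The sets

$$Q=\{\bar Q\ge\theta\},\quad H=\{\bar H\ge\theta\},\quad Z=Q\cap\{\bar Z\ge\theta'\},\quad J=H\cap\{\bar J\ge\theta'\}$$

form a frame, and $\mathbb E|Q\setminus H|\le4\kappa_0$.

Call $i^Z,i^Y,i^J,i^H$ *active* when $i$ belongs to $Z,Y,J,H\setminus J$, respectively. Active copies have length at least $1/4$, and the arcs between them form $\Gamma$. The numbers $\phi_{cq}/\max\{\ell_c,\ell_q\}$ are a fractional matching of $\Gamma$.

An active row has $\sum_c\phi_{cq}/\ell_q=1$. We bound each arc's contribution to the amount by which this row is unmatched.

- If $c$ is active, the contribution is at most $16\phi_{cq}\max\{\ell_c-\ell_q,0\}\le16\phi_{cq}(b_c-b_q)$.
- If $c$ is inactive, it is at most $4\phi_{cq}$. For each type of arc, an active row with an inactive column requires $\theta'\in(a_q,a_c]$. This has probability at most $4(a_c-a_q)$.

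By (8), the expected unmatched amount is at most $32\kappa_0$. The bipartite matching polytope is integral, so the maximum matching size $\nu$ satisfies $\mathbb E(|Q|-\nu)\le36\kappa_0$.

The thresholds produce only $O(N^2)$ different frames. Try them all and apply Lemma 4a. $\Box$

### C. Linear networks and the MFTP number

Let $C$ select the target coordinates, and let $\mathcal O=\sum_{k\ge0}\operatorname{im}\big((A^T)^kC^T\big)$. Let $g(A)$ be the largest geometric multiplicity of an eigenvalue of $A^T$ on $\mathcal O$.

Let $\pi$ be the least number of paths in a cover of $S$ by disjoint paths and circles. This is the number computed by MFTP [5].

Next consider all families of disjoint circles and paths in which each path ends in $S$. Among those covering the most nodes, let $\sigma$ be the least number of paths.

**Theorem 4.** a) For every $A$ and admissible $r$, we have $M^*\ge g(A)$, with equality if $r=0$.

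b) For generic $A$, we have $g(A)=\max\{\sigma,1\}$. One minimum-cost flow computes $\sigma$.

c) The minimum of $M^*$ over all $A$ supported on $D$, with zero weights allowed, and all admissible $r$, is $\max\{\pi,1\}$.

Part a) is a short application of the geometric theory in [7]. Part b) uses the classical expansion of minors into paths and circles [14].

*Proof.* a) Suppose STC holds. Take $x_0=\epsilon v$, divide the input by $\epsilon$, and pass to a weak-* limit. This gives a bounded measurable input that holds $v$ in the linear system.

Let $\mathcal V\subseteq\ker C$ be the span of all states of these trajectories during holding. Then $A\mathcal V\subseteq\mathcal V+\operatorname{im}B$. Also $e^{At_1}v\in\mathcal V+\mathcal R$ for all $v$, so $\mathcal V+\mathcal R=\mathbb R^N$.

Work over $\mathbb C$. Put $\mathcal W=\mathcal V^\perp$ and $\mathcal W_0=\mathcal W\cap\ker B^T$. For every $\lambda$, the map $A^T-\lambda$ sends $\mathcal W_0$ into $\mathcal W$. It is injective there, because a null vector would annihilate $\mathcal V+\mathcal R$.

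The $A^T$-invariant span $\mathcal O'$ of $\mathcal W$ satisfies $\mathcal O'=\mathcal W+(A^T-\lambda)\mathcal O'$. Hence $(A^T-\lambda)\mathcal O'$ has codimension at most $\dim\mathcal W-\dim\mathcal W_0\le M$ in $\mathcal O'$. Since $\mathcal O\subseteq\mathcal O'$, we get $g(A)\le M$.

For $r=0$, the observable quotient $\mathbb R^N/\mathcal O^\perp$ can be made controllable with $g(A)$ inputs [19]. Steer it to zero and then switch off the input.

b) Apply Lemma 1c with one source connected to every node. It shows that nonzero eigenvalues are geometrically simple.

Let $\delta_k$ be the largest pole order at $0$ among the $k\times k$ minors of $C(sI-A)^{-1}$. Count zeros as negative orders, and put $\delta_0=0$. By the Smith–McMillan form [19], the differences $\delta_k-\delta_{k-1}$ are nonincreasing. The positive ones are the sizes of the zero Jordan blocks of the observable quotient. So the number of these blocks is the least $k$ maximizing $\delta_k$.

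By Jacobi's identity, the minor with rows $S'\subseteq S$ and columns $V'$ equals

$$\pm\frac{\det\big((sI-A)_{V\setminus V',\,V\setminus S'}\big)}{\det(sI-A)}.$$

The terms of the numerator are families of disjoint circles and $k$ paths from $V'$ to $S'$, with a factor $s$ for each uncovered node. They do not cancel. Thus $\delta_k=n_k-n_0$, where $n_k$ is the largest number of nodes covered with $k$ paths. The number of blocks is therefore $\sigma$.

To compute it, split each node into an arc of capacity one and cost $-(N+1)$. Let flow enter at any node at cost one, and leave at targets at cost zero. Add a free return arc. A minimum-cost circulation first maximizes the number of covered nodes and then minimizes the number of paths.

c) Let $n$ be the nullity of $A-s(I-C^TC)$ over $\mathbb R(s)$. Its pattern has a matching of size $N-n$. This covers $V$ by $n$ paths and some circles, possibly using artificial loops at non-targets. Removing these loops gives $\pi\le n$.

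A null vector $v$ satisfies $(sI-A)v=sC^TCv$, so it is determined by $w=Cv$. Hence

$$C(sI-A)^{-1}C^Tw=w/s$$

on a space of dimension $n$.

The observable quotient has $g(A)$ nonconstant invariant factors. By its Smith form, $C(sI-A)^{-1}C^T$ is a polynomial matrix plus a matrix of rank at most $g(A)$. If $n>g(A)$, the second matrix annihilates a nonzero $w$ in this space. Scale $w$ to be polynomial with $w(0)\ne0$. Then $w/s$ is polynomial, which is impossible. So $M^*\ge g(A)\ge\max\{\pi,1\}$.

For equality, set $r=0$ and keep only the edges of a minimum path cover. By Lin's theorem [1], $\max\{\pi,1\}$ sources control the covered nodes for suitable weights. Once these nodes are at zero, they remain there without input. $\Box$

## V. Illustrative Examples

### A. An ordinary path cover is not enough

Take $s_1\to s_2\leftarrow a$ with $S=\{s_1,s_2\}$. One path covers the targets, so $\pi=1$. Covering all three nodes needs two paths, so $\sigma=2$. Even generic linear dynamics need two sources to hold these targets.

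### B. The linear model can underestimate by the factor $|S|$

Take targets $s_1,\dots,s_n$. For each $i<n$, add the paths

$$s_i\to b_i\to c_i\to s_{i+1},\qquad a_i'\to a_i\to s_{i+1}.$$

The single path through all the targets covers $3n-2$ nodes. No family of disjoint paths ending in $S$ covers more. Hence $\pi=\sigma=1$, and one source suffices for generic linear dynamics. During holding, the state at $a_i$ is affine in time, and the source prepares the state at $c_i$ to cancel it.

In a sealed cover, $s_1$ is a head. As in the proof of Theorem 3, so is at least one of $s_{i+1},a_i,a_i'$, for each $i$. Thus $\kappa=n$. By Theorem 2, almost every polynomial nonlinearity of high degree, however small its coefficients, raises the minimum from $1$ to $n$.

### C. Idle nodes cannot be omitted

Delete the nodes $a_i'$ from the previous network. The single path, with all $a_i$ idle and $Z=S$, is now a sealed cover. For generic weights, one source suffices for every admissible nonlinearity. Without idle nodes, a sealed cover would still need $n$ paths.

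## VI. Discussions and Conclusion

Sustained target control is governed by three path cover numbers. The MFTP number $\pi$ describes the most favorable dynamics on a graph. The number $\sigma$ describes generic linear dynamics. The sealed cover number $\kappa$ describes generic polynomial dynamics of high degree, to within one source. A given allocation can be checked by maximum flows, while optimizing it is APX-hard and approximable within a constant factor.

The positive results are local and do not assert long-term stability of the non-target nodes. If every node has a self-loop, then $\kappa=0$ and one source suffices, as in the linear structural theory. We have not determined whether the lower bounds persist for a fixed low degree, such as quadratic dynamics, and we have not optimized the factor 36.

## References

[1] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, 1974.

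[2] Y.-Y. Liu, J.-J. Slotine and A.-L. Barabási, "Controllability of complex networks," *Nature*, vol. 473, 2011.

[3] K. Murota and S. Poljak, "Note on a graph-theoretic criterion for structural output controllability," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[4] J. Gao, Y.-Y. Liu, R. M. D'Souza and A.-L. Barabási, "Target control of complex networks," *Nature Communications*, vol. 5, 2014.

[5] G. Li, X. Chen, P. Tang, G. Xiao, C. Wen and L. Shi, "Target control of directed networks based on network flow problems," arXiv:1811.12024, 2018.

[6] C. Commault, J. van der Woude and P. Frasca, "Functional target controllability of networks: structural properties and efficient algorithms," arXiv:1903.07267, 2019.

[7] S. P. Bhattacharyya, J. B. Pearson and W. M. Wonham, "On zeroing the output of a linear system," *Information and Control*, vol. 20, 1972.

[8] A. Isidori, *Nonlinear Control Systems*, 3rd ed. Springer, 1995.

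[9] M. T. Angulo, A. Aparicio and C. H. Moog, "Structural accessibility and structural observability of nonlinear networked systems," *IEEE Trans. Netw. Sci. Eng.*, vol. 7, 2020.

[10] J. G. T. Zañudo, G. Yang and R. Albert, "Structure-based control of complex networks with nonlinear dynamics," *Proc. Natl. Acad. Sci. USA*, vol. 114, 2017.

[11] L. C. G. Lebon, J. de Vlas, J. K. Fichte and C. Altafini, "A polynomial-time algorithm for the minimal input/output node cardinality disturbance decoupling problem over networks via output feedback," arXiv:2610.22735, 2026.

[12] J.-P. Gauthier and I. Kupka, "Observability for systems with more outputs than inputs and asymptotic observers," *Math. Z.*, vol. 223, 1996.

[13] J. D. Pryce, "A simple structural analysis method for DAEs," *BIT*, vol. 41, 2001.

[14] K. Murota, *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[15] L. Lovász and M. D. Plummer, *Matching Theory*. North-Holland, 1986.

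[16] J. E. Hopcroft and R. M. Karp, "An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs," *SIAM J. Comput.*, vol. 2, 1973.

[17] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[18] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoret. Comput. Sci.*, vol. 237, 2000.

[19] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.
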